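\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\title{\bf On the Number of State Measurements Needed for Mean-Square Stability in Continuous-Time Stochastic Model Predictive Control}
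\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic model predictive control (SMPC) scheme of L\"u, Ma and Zuazua measures the state periodically and drives its predictor with the exact Brownian motion of the system. We ask how many measurements are needed when the controller has only a record of the noise, with correlation $\rho\in[0,1)$, and may choose its measurement times adaptively.

For a linear SDE that is mean-square stabilizable at a prescribed rate $\alpha$, let $\kappa_\rho$ be $\alpha$ plus the Lyapunov exponent of the uncontrolled second moment conditioned on the record. An adaptive SMPC algorithm achieves the rate $\alpha$ with a finite expected number of measurements if $\kappa_\rho<0$. If $\kappa_1<0<\kappa_\rho$, it almost surely uses at most $(1+o(1))\log t/\log(1+|\kappa_1|/\kappa_\rho)$ measurements up to time $t$.

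We prove lower bounds for all strategies under an irreducibility condition and a condition that prevents stabilization by cancelling the noise. Both conditions are generic when there are fewer inputs than states. The logarithmic count is then optimal, including its constant, and linearly many measurements are necessary if $\kappa_1>0$. In the latter case, for generic systems with fewer inputs than states, the least measurement rate is asymptotic to $\kappa_1/\log\frac1{1-\rho^2}$ as $\rho\to1$, against $\kappa_0/\log\frac1{1-\rho^2}$ for schedules fixed in advance. When $\kappa_1<0$, an $O(\log t)$ upper bound persists under small globally Lipschitz modeling errors.
\end{abstract}

\section{Introduction}

{\it Model predictive control} (MPC) alternates between two operations. The state is measured, and a model is then run forward from the measured value to produce the input until the next measurement \cite{GP}. Networked control uses the same architecture to save transmissions \cite{MA}. Most of the theory of {\it stochastic model predictive control} (SMPC) concerns discrete-time systems; see \cite{Me}.

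L\"u, Ma and Zuazua \cite{LMZ} introduced an SMPC scheme for stochastic differential equations (SDEs) whose state is too costly to observe continuously. A linear {\it plant model} is reset to the measured state every $\tau$ units of time, and a Riccati feedback acts on the state of this model. For linear systems and a suitable terminal cost, the scheme is mean-square exponentially stable for every $\tau$. Qiu and Liu \cite{QL} extended the analysis to noisy measurements.

In both papers the plant model is driven by the same Brownian motion as the system. For a linear system with known initial state, the model then reproduces the state exactly, so no further measurement is needed. Measurements matter once the controller knows the noise only imperfectly. This leads to the question studied here:
\begin{quote}
{\it If the plant model is driven by a record of the noise with correlation $\rho<1$, how many times must the state be measured up to time $t$ to obtain a prescribed mean-square decay rate?}
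\end{quote}
The case $\rho=0$ is the usual sampled-data setting, in which the noise is not observed.

Earlier work on sampled SDEs concentrates on the admissible sampling period. Mao \cite{Mao} gave sufficient bounds on it. Wen, Mao, Liu and Zhou \cite{WMLZ} found exact thresholds for a scalar equation with Brownian feedback. For systems with control-linear noise, Cheng and Chen \cite{CC} characterized mean-square stabilizability at a given period and asked for the fundamental limit on the sampling rate. Adaptive rules for second-moment stability were designed in \cite{AMD}, and in \cite{TFC} for a sensor that watches the state. For scalar discrete-time systems observed at every step, Ranade and Sahai \cite{RS} showed that logarithmic and second-moment stabilization have different limits, and quantified the value of side information about the noise. To our knowledge, these works give neither a sublinear measurement count for our problem nor a lower bound valid for all adaptive schedules.

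Our answer is expressed through exponents $\kappa_1\le\kappa_\rho\le\kappa_0$. Up to the shift by the prescribed decay rate, $\kappa_1$ is twice the top Lyapunov exponent of the uncontrolled equation, $\kappa_0$ is its mean-square exponent, and $\kappa_\rho$ is the growth rate of its second moment conditioned on the record. Let $N(t)$ be the number of measurements up to time $t$. The main contributions are as follows.
\begin{enumerate}
\item[(i)] For linear systems that are stabilizable at the prescribed rate, we construct an adaptive SMPC algorithm (Theorem \ref{T1}). It satisfies $\E N(\infty)<\infty$ if $\kappa_\rho<0$, and $N(t)=O(\log t)$ almost surely if $\kappa_1<0$. The second conclusion needs no record of the noise, and it survives small Lipschitz modeling errors (Theorem \ref{T3}).
\item[(ii)] Under the nondegeneracy Assumptions \ref{A2} and \ref{A3}, we prove lower bounds for arbitrary nonlinear and adaptive strategies (Theorem \ref{T2}). Together with (i), they show that the least number of measurements is
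\[
\text{finite if }\kappa_\rho<0,\qquad
\sim\frac{\log t}{\log(1+|\kappa_1|/\kappa_\rho)}\ \text{ if }\kappa_1<0<\kappa_\rho,\qquad
\text{of order }t\text{ if }\kappa_1>0 .
\]
Under the same assumptions, every schedule fixed in advance needs order $t$ measurements as soon as $\kappa_0>0$. For generic systems with fewer inputs than states, we also find the optimal linear rates asymptotically as $\rho\to1$ (Corollary \ref{C1}).
\end{enumerate}
The main tool is an inequality that links the value found by a measurement to the second moment predicted just before it (Proposition \ref{P}). We do not determine the optimal count in the boundary cases $\kappa_\rho=0$ and $\kappa_1=0$. The lower bounds do not cover systems with $D=0$ and $B\ne0$, where the control acts on the drift only.

Section 2 formulates the problem and states the results. Section 3 contains the preliminary estimates, and Section 4 discusses open problems. The proofs are collected in the Appendix.

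We use the following notation. The filtered probability space $(\Omega,\F,\{\F_t\},\PP)$ satisfies the usual conditions and carries a two-dimensional $\{\F_t\}$-Brownian motion $(V,V^\perp)$. We write $\sigma(V)$ for the $\sigma$-field generated by the whole path of $V$. Matrices carry the spectral norm, $\Tr$ is the trace, and $|y|_P^2=\langle Py,y\rangle$. The letters $K$ and $c$ denote positive constants that may change from line to line, and $K(\omega)$ denotes an almost surely finite random constant.

\section{Formulation of the problem and main results}

\subsection{Stochastic model predictive control with an imperfect noise record}

Fix $\rho\in[0,1)$ and put
\[
\eps=1-\rho^2,\qquad W=\rho V+\sqrt\eps\,V^\perp .
\]
The {\it control system}, with state in $\R^n$ and control in $\R^m$, is
\begin{equation}\label{sys}
dY=(AY+Bu)\,dt+(CY+Du)\,dW,\qquad Y(0)=x\ne0 .
\end{equation}
The controller knows $x$ and observes the {\it record} $V$ continuously. It sees the state only when it takes a measurement.

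\begin{definition}\label{D1}
A {\it strategy} consists of stopping times $0=t_0\le t_1\le\cdots\le\infty$ with $t_k\to\infty$, and a progressive control $u$ with $\E\int_0^T|u|^2dt<\infty$ for all $T$. We require that, on $\{t_k<\infty\}$, the length $\zeta_k=t_{k+1}-t_k$ is a positive stopping time, and $u(t_k+s)1_{\{s<\zeta_k\}}$ is progressive, for the augmented filtration
\[
\F_{t_k}\vee\sigma\big(V(t_k+s')-V(t_k):s'\le s\big),\qquad s\ge0 .
\]
We set $N(t)=\#\{k\ge1:t_k\le t\}$ and $N(\infty)=\lim_{t\to\infty}N(t)$. For $\alpha\ge0$, the strategy is {\it $\alpha$-stabilizing} if
\[
\sup_{t\ge0}e^{\alpha t}\,\E|Y(t)|^2<\infty .
\]
\end{definition}

This definition lets a measurement reveal all of $\F_{t_k}$, which only strengthens the lower bounds. Our algorithm uses just $V$ and the values $Y(t_k)$. The rate $\alpha$ is fixed from now on.

Between measurements we use the {\it plant model}
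\begin{equation}\label{plant}
dX=(AX+Bu)\,dt+\rho\,(CX+Du)\,dV,\qquad X(t_k)=Y(t_k).
\end{equation}
For $\rho=1$ this is the plant model of \cite{LMZ}.

Let $\Phi(t,s)$ be the flow of the uncontrolled equation $dY=AY\,dt+CY\,dW$, and let $\Phi(t)=\Phi(t,0)$. Let $\Psi_\rho(t,s)$ be the flow, on symmetric matrices, of
\begin{equation}\label{Seq}
dS=(AS+SA^\top+CSC^\top)\,dt+\rho\,(CS+SC^\top)\,dV .
\end{equation}
The controller can compute $\Psi_\rho$ from the record. It propagates conditional second moments:
\begin{equation}\label{cond}
\Psi_\rho(t,s)S=\E\big[\Phi(t,s)S\Phi(t,s)^\top\,\big|\,\F_s\vee\sigma(V)\big].
\end{equation}
We also put $\Psi_1(t,s)S=\Phi(t,s)S\Phi(t,s)^\top$. For $\rho\in[0,1]$ define
\begin{equation}\label{kappa}
\kappa_\rho=\alpha+\lim_{t\to\infty}\frac1t\,\E\log\Tr\Psi_\rho(t,0)I .
\end{equation}
Formula \eqref{cond} and the existence of the limit are justified in Subsection 3.1. Jensen's inequality gives $\kappa_1\le\kappa_\rho\le\kappa_0$. For $n=1$ one has $\kappa_\rho=\alpha+2A+(1-2\rho^2)C^2$.

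\subsection{The adaptive SMPC algorithm}

\begin{assumption}\label{A1}
With $A_\alpha=A+\frac\alpha2I$, the system $[A_\alpha,B;C,D]$ is $L^2$-stabilizable. That is, some constant state feedback makes $\E\int_0^\infty|Y|^2dt$ finite for every initial state when $A$ is replaced by $A_\alpha$ in \eqref{sys}.
\end{assumption}

Fix positive definite weights $Q$ and $R$. Under Assumption \ref{A1}, the algebraic Riccati equation of $[A_\alpha,B;C,D]$ has a positive definite solution $P$; see \cite{SY} and \cite[Lemma 3.1]{LMZ}. With $\Theta=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC)$, it reads
\begin{equation}\label{ARE}
P(A_\alpha+B\Theta)+(A_\alpha+B\Theta)^\top P+(C+D\Theta)^\top P(C+D\Theta)=-Q-\Theta^\top R\Theta .
\end{equation}
This $\Theta$ is the gain of the scheme in \cite{LMZ} for terminal cost $P$, whatever the prediction horizon.

Let $h>0$ be the short control horizon given by Lemma \ref{L2} below, which does not depend on $\rho$. Let $r\in(0,1)$. We use two kinds of steps, each beginning at a measurement time $t_k$.
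\begin{itemize}
\item An {\it SMPC step of length $\tau$} applies $u=\Theta X$, with $X$ given by \eqref{plant}, and sets $t_{k+1}=t_k+\tau$.
\item A {\it coasting step} applies $u=0$. It takes for $t_{k+1}$ the first $t\in\{t_k+h,t_k+2h,\dots\}$ such that
\begin{equation}\label{trigger}
e^{\alpha t}\,\Tr\Psi_\rho(t,t_k)\big[Y(t_k)Y(t_k)^\top\big]>r^{-2}|x|^2 ,
\end{equation}
and $t_{k+1}=\infty$ if there is none.
\end{itemize}

\begin{algo}\label{alg}
Alternate between the following two phases, beginning with the first.
\begin{enumerate}
\item {\bf (Recovery)} Perform SMPC steps of length $h$ until a measurement gives $e^{\alpha t_k}|Y(t_k)|^2\le r^2|x|^2$.
\item {\bf (Economy)} Perform economy steps until a measurement gives $e^{\alpha t_k}|Y(t_k)|^2>|x|^2$. In {\it version A} these are coasting steps. In {\it version B} they are SMPC steps of a fixed length $\tau$, a multiple of $h$.
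\end{enumerate}
\end{algo}

The algorithm always satisfies $N(t)\le t/h$. Triggering on a predicted variance is an idea from \cite{TD}, and comparing a predicted second moment with a decaying envelope is an idea from \cite{TFC}.

\subsection{Statements of the main results}

\subsubsection{Upper bounds: linear systems}

\begin{theorem}[Measurements used by SMPC]\label{T1}
Let Assumption \ref{A1} hold and $\rho\in[0,1)$. Both versions of Algorithm \ref{alg} satisfy
\begin{equation}\label{stab}
\E|Y(t)|^2\le Ke^{-\alpha t}|x|^2,\qquad t\ge0,
\end{equation}
with $K$ independent of $t$ and $x$. Moreover:
\begin{enumerate}
\item[(i)] If $\kappa_\rho<0$ and $r$ is small enough, version A satisfies $\E N(\infty)<\infty$.
\item[(ii)] If $\kappa_1<0\le\kappa_\rho$ and $r$ is small enough, version A satisfies
\[
\limsup_{t\to\infty}\frac{N(t)}{\log t}\le\frac1{\log(1+|\kappa_1|/\kappa_\rho)}\quad\text{a.s.}
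\]
The right-hand side is read as $0$ when $\kappa_\rho=0$.
\item[(iii)] Let $\kappa_1>0$ and $\eta>0$. For all sufficiently small $\eps$, version B with a suitable $\tau$ satisfies
\[
\lim_{t\to\infty}\frac{N(t)}t\le\frac{\kappa_1+\eta}{\log(1/\eps)}\quad\text{a.s.}
\]
\item[(iv)] Let $\kappa_0>0$ and $\eta>0$. For all sufficiently small $\eps$, periodic SMPC with some period $\tau\ge\log(1/\eps)/(\kappa_0+\eta)$ satisfies \eqref{stab}.
\end{enumerate}
\end{theorem}

\subsubsection{Lower bounds: arbitrary strategies}

\begin{assumption}\label{A2}
The only subspaces of $\R^n$ invariant under both $A$ and $C$ are $\{0\}$ and $\R^n$.
\end{assumption}

\begin{assumption}\label{A3}
With the convention $\sup\emptyset=-\infty$,
\[
\beta:=\alpha+2\sup_{M\in\R^{n\times n},\ MD=B}\ \min\big\{\operatorname{Re}s:\ s\text{ is an eigenvalue of }A-MC\big\}>0 .
\]
\end{assumption}

\begin{remark}\label{R1}
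If $MD=B$, $F=A-MC$ and $Z=CY+Du$, then \eqref{sys} becomes
\begin{equation}\label{Fform}
dY=FY\,dt+MZ\,dt+Z\,dW .
\end{equation}
So Assumption \ref{A3} ensures that $e^{\alpha t}|Y|^2$ grows exponentially if the control cancels the noise. Some such condition is needed. If $D$ is invertible and $F+\frac\alpha2I$ is Hurwitz, then $u(t)=-D^{-1}Ce^{Ft}x$ is $\alpha$-stabilizing and uses no measurement.

If $m<n$, then for Lebesgue-almost all $(A,B,C,D)$ both assumptions hold and $\beta=\infty$. Indeed, Assumption \ref{A2} holds when $A$ has distinct eigenvalues and $C$ has no zero entry in a complex eigenbasis of $A$. Next, let $D$ be injective, $D^+=(D^\top D)^{-1}D^\top$ and $C_0=(I-DD^+)C$. Every matrix $M=BD^++M_0(I-DD^+)$ satisfies $MD=B$, and $A-MC=A-BD^+C-M_0C_0$. Since $m<n$, for almost all data $C_0\ne0$ and the pair $(C_0,A-BD^+C)$ is observable. Pole placement then gives $\beta=\infty$.
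\end{remark}

\begin{theorem}[Measurements needed by every strategy]\label{T2}
Let Assumptions \ref{A2} and \ref{A3} hold and $\rho\in[0,1)$. Every $\alpha$-stabilizing strategy has the following properties.
\begin{enumerate}
\item[(i)] If $\kappa_1<0<\kappa_\rho$, then
\[
\liminf_{t\to\infty}\frac{N(t)}{\log t}\ge\frac1{\log(1+|\kappa_1|/\kappa_\rho)}\quad\text{a.s.}
\]
\item[(ii)] If $0<\vartheta<\min\{\kappa_1,\beta\}$, then
\begin{equation}\label{lin}
\liminf_{t\to\infty}\frac{N(t)}t\ge\frac{\vartheta}{\log(K/\eps)}\quad\text{a.s.},
\end{equation}
where $K>1$ depends only on $A,B,C,D,\alpha$ and $\vartheta$.
\item[(iii)] If the times $t_k$ are deterministic, then \eqref{lin} holds whenever $0<\vartheta<\min\{\kappa_0,\beta\}$.
\end{enumerate}
\end{theorem}

Let $\nu(\rho)$ be the infimum of the numbers $\nu$ for which some $\alpha$-stabilizing strategy has $\limsup N(t)/t\le\nu$ almost surely. Let $\nu_{\rm det}(\rho)$ be the same infimum over strategies with deterministic times. Theorems \ref{T1} and \ref{T2} combine as follows.

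\begin{corollary}\label{C1}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] If $\kappa_1<0<\kappa_\rho$, then version A with small $r$ satisfies $N(t)/\log t\to1/\log(1+|\kappa_1|/\kappa_\rho)$ almost surely. No $\alpha$-stabilizing strategy has a smaller lower limit with positive probability.
\item[(ii)] If $0<\kappa_1\le\beta$, then $\nu(\rho)\log\frac1{1-\rho^2}\to\kappa_1$ as $\rho\to1$.
\item[(iii)] If $0<\kappa_0\le\beta$, then $\nu_{\rm det}(\rho)\log\frac1{1-\rho^2}\to\kappa_0$ as $\rho\to1$.
\end{enumerate}
\end{corollary}

Thus the optimal adaptive rate is governed by the pathwise exponent, although stability is required in mean square.

\begin{example}
Consider $dY=-3u\,dt+(Y+u)\,dW$. The feedback $u=2Y$ gives $\E|Y(t)|^2=e^{-3t}x^2$, so Assumption \ref{A1} holds for $\alpha<3$. Assumption \ref{A2} is automatic, $\beta=\alpha+6$, and $\kappa_\rho=\alpha+1-2\rho^2$. For every $\rho<1$, a deterministic schedule needs linearly many measurements.

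Take $\alpha=1/2$. With no record, the optimal adaptive count is asymptotic to $\log t/\log(4/3)$. For $\rho^2<3/4$ it is asymptotic to $\log t/\log\frac{4-4\rho^2}{3-4\rho^2}$. For $\rho^2>3/4$ a finite expected number of measurements suffices. If instead $1<\alpha<3$, linearly many are needed for every $\rho<1$, and $\nu(\rho)/\nu_{\rm det}(\rho)\to(\alpha-1)/(\alpha+1)$ as $\rho\to1$.
\end{example}

\subsubsection{Upper bound: nonlinear systems with small modeling error}

As in \cite[Theorem 2.2]{LMZ}, consider
\begin{equation}\label{nl}
dY=b(Y,u)\,dt+\sigma(Y,u)\,dW,\qquad Y(0)=x\neq0,
\end{equation}
where $b(y,u)-Ay-Bu$ and $\sigma(y,u)-Cy-Du$ vanish at the origin and are globally Lipschitz with constant $L$.

\begin{theorem}[Robustness of the logarithmic count]\label{T3}
Let Assumption \ref{A1} hold and $\kappa_1<0$. There are $L_0>0$ and $K$ with the following property. For $L\le L_0$ and $\rho\in[0,1)$, some strategy for \eqref{nl} satisfies \eqref{stab} and $\limsup_{t\to\infty}N(t)/\log t\le K$ almost surely.
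\end{theorem}

\subsection{Main ideas for the proofs of Theorems \ref{T1}--\ref{T3}}

\begin{enumerate}
\item[(i)] {\bf Theorems \ref{T1} and \ref{T3}.} Call $y_k=-\log\big(e^{\alpha t_k}|Y(t_k)|^2\big)$ the margin at the $k$th measurement. During coasting, the predicted second moment uses up this margin at speed $\kappa_\rho$. The controller can therefore wait about $y_k/\kappa_\rho$. If $\kappa_1<0$, the true margin meanwhile grows at speed $|\kappa_1|$. So the next measurement typically finds $y_{k+1}\approx(1+|\kappa_1|/\kappa_\rho)y_k$. The rare paths that carry the second moment are caught by a measurement and sent to recovery.
\item[(ii)] {\bf Theorem \ref{T2}.} We must show that no control and no choice of times increases the margin faster. By \eqref{Fform}, the control either lets the state grow or injects noise. We locate a very short interval in which noise is injected. Given everything except $V^\perp$ on that interval, the injected error is nearly Gaussian. It is then transported by the uncontrolled flow, and the control cannot depend on it before the next measurement. A small-ball estimate bounds from below both the measured state and its predicted second moment.
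\end{enumerate}
Proving a converse by showing that the conditional law of the state cannot concentrate follows the spirit of \cite{DPRZ}, which treats a scalar system with multiplicative observation noise.

\section{Preliminary results}

Multiplying $Y$, $X$ and $u$ by $e^{\alpha t/2}$ replaces $(A,\alpha)$ by $(A_\alpha,0)$. It leaves $\kappa_\rho$, $\beta$, the assumptions and the algorithm unchanged. {\it In this section and in the Appendix we therefore take $\alpha=0$.}

\subsection{Growth of the conditional second moment}

We use a standard rule of filtering theory \cite[Chapter 3]{BC}. If $f$ is progressive and square integrable and $\cA=\F_s\vee\sigma(V)$, then
\begin{equation}\label{rule}
\E\Big[\int_s^tf\,dV\,\Big|\,\cA\Big]=\int_s^t\E[f\,|\,\cA]\,dV,\qquad
\E\Big[\int_s^tf\,dV^\perp\,\Big|\,\cA\Big]=0 .
\end{equation}
Applying it to It\^o's formula for $\Phi S\Phi^\top$ proves \eqref{cond}. In particular, $\Psi_\rho$ maps nonzero positive semidefinite matrices to matrices of the same kind. Since $S\le(\Tr S)I$ for $S\ge0$, the quantity $\Tr\Psi_\rho(t,s)I$ is submultiplicative. For a nonzero positive semidefinite solution of \eqref{Seq} and $\hat S=S/\Tr S$,
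\begin{equation}\label{logtr}
d\log\Tr S=q(\hat S)\,dt+2\rho\Tr(C\hat S)\,dV,\qquad
q(\hat S)=\Tr(2A\hat S+C\hat SC^\top)-2\rho^2\big(\Tr C\hat S\big)^2 .
\end{equation}
For $\Psi_1$, replace $V$ by $W$. The coefficients in \eqref{logtr} are bounded, so the limit \eqref{kappa} exists and is finite. Kingman's subadditive ergodic theorem \cite{Ki} gives $j^{-1}\log\Tr\Psi_\rho(j,0)I\to\kappa_\rho$ almost surely along the integers.

\begin{lemma}\label{L1}
Let $\rho\in[0,1]$ and $\eta>0$. For $S$ in $\Delta=\{S\ge0:\Tr S=1\}$, put $f_S(t)=\log\Tr\Psi_\rho(t,0)S-\kappa_\rho t$. There are $p\in(0,\frac12]$ and $K$ such that
\[
\E\sup_{t\ge0}e^{p(f_S(t)-\eta t)}\le K\qquad\text{for all }S\in\Delta .
\]
Under Assumption \ref{A2}, the same holds with $-f_S$ in place of $f_S$.
\end{lemma}

By the strong Markov property, the lemma also applies to the flow started at a finite stopping time $\theta$, with an $\F_\theta$-measurable $S$. Taking $\rho=1$ and $S=I/n$ gives
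\begin{equation}\label{Phi}
\E\sup_{t\ge0}\big(e^{-(\kappa_1+\eta)t}|\Phi(t)|^2\big)^p\le K .
\end{equation}
The law of $\Phi$ does not depend on the correlation of the record, so neither do the constants in \eqref{Phi}.

\subsection{The prediction error}

Let the plant model start from $X(s)=Y(s)$, and put $z=CX+Du$ and $e=Y-X$. Then
\begin{equation}\label{err}
de=Ae\,dt+Ce\,dW+\sqrt\eps\,z\,dV^\perp,\qquad e(s)=0 .
\end{equation}
Let $a\ge2$ and let $\theta\in[s,s+1]$ be a stopping time. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\begin{equation}\label{errest}
\E\sup_{s\le t\le\theta}|e(t)|^a\le K\,\E\Big(\eps\int_s^\theta|z|^2dt\Big)^{a/2},
\end{equation}
with $K$ independent of $\rho$.

\begin{lemma}\label{L2}
Under Assumption \ref{A1} there are $h\in(0,1]$, $\chi\in(0,1)$, $c$ and $K$, all independent of $\rho$, such that an SMPC step started from $y$ at time $0$ satisfies
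\[
\E|X(t)|^2\le Ke^{-ct}|y|^2,\qquad \E|Y(h)|_P^2\le\chi|y|_P^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from It\^o's formula, \eqref{ARE} and $\rho^2\le1$. By \eqref{errest}, $\E|e(t)|^2\le Kt|y|^2$ for $t\le1$. Since $u=\Theta Y-\Theta e$, equation \eqref{ARE} and Young's inequality give $\frac d{dt}\E|Y|_P^2\le-c\,\E|Y|_P^2+K\E|e|^2$. Hence $\E|Y(h)|_P^2\le(e^{-ch}+Kh^2)|y|_P^2$, and we take $h$ small.
\end{proof}

\subsection{An inequality for one measurement interval}

The next result controls what any strategy can achieve between two measurements. Let $\V_t$ be the augmentation of $\F_0\vee\sigma(V(s):s\le t)$, and let $\V=\V_\infty$.

\begin{proposition}\label{P}
Let Assumptions \ref{A2} and \ref{A3} hold. Let $\rho\in[0,1)$, $w\in[0,1]$ and
\[
0<\vartheta<\min\{\beta,\ w\kappa_1+(1-w)\kappa_\rho\}.
\]
There are $p>0$ and $K$ with the following property. Let $x\ne0$ be square integrable and $\F_0$-measurable. Let $u$ be $\{\V_t\}$-progressive with $\E\int_0^T|u|^2dt<\infty$ for all $T$, and let $\zeta$ be a $\{\V_t\}$-stopping time. Put $\fm=\E[\,|Y(\zeta)|^21_{\{\zeta<\infty\}}\,|\,\V]$. Then
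\begin{equation}\label{key}
\E\Big[1_{\{\zeta<\infty\}}\Big(\frac{\eps\,e^{\vartheta\zeta}\,|x|^2}{|Y(\zeta)|^{2w}\,\fm^{1-w}}\Big)^p\ \Big|\ \F_0\Big]\le K .
\end{equation}
For $w=1$, the constants $p$ and $K$ do not depend on $\rho$.
\end{proposition}

Lemma \ref{L1} and Proposition \ref{P} are proved in Subsection 5.2.

\section{Conclusions, perspectives and open problems}

With an exact noise record, linear SMPC needs no measurement after time $0$. With an imperfect record, and under Assumptions \ref{A1}--\ref{A3}, the three exponents have separate roles. Away from the boundary cases, the sign of $\kappa_\rho$ decides whether measuring can stop, and the sign of $\kappa_1$ decides whether a positive measurement rate is needed. The mean-square exponent $\kappa_0$ governs schedules fixed in advance. Several questions remain open.

\begin{enumerate}
\item {\bf Boundary cases.} The heuristic of Subsection 2.4 suggests order $\sqrt t$ measurements when $\kappa_1=0<\kappa_\rho$. It suggests order $\log\log t$ when $\kappa_1<0=\kappa_\rho$ and $\log\Tr\Psi_\rho I$ has diffusive fluctuations. We have proved neither statement.
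\item {\bf Control in the drift only.} Theorems \ref{T1} and \ref{T3} allow $D=0$, but Assumption \ref{A3} then fails unless $B=0$. Short pulses can move the state along the range of $B$ with little noise, so lower bounds need a further idea.
\item {\bf Uniform stability.} As in \cite{LMZ}, the bound \eqref{stab} is measured from time $0$. The algorithm relies on this, because it spends the margin gained earlier. Requiring the same bound conditionally after every measurement is a different problem.
\item {\bf Sensor noise.} The measurements here are exact. It would be useful to know the optimal count for practical stability with the noisy measurements of \cite{QL}.
\end{enumerate}

\section{Appendix}

\subsection{Proofs of the main results}

\subsubsection{Upper bounds (Theorem \ref{T1})}

\begin{proof}[Proof of Theorem \ref{T1}]
{\bf Step 1: stability.} All measurement times are multiples of $h$. Only boundedly many linear steps occur in a bounded time interval, so $u$ is square integrable there and the algorithm is a strategy.

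Let $v_j=\E|Y(jh)|_P^2$, and let $G\in\F_{jh}$ be the event that $[jh,(j+1)h]$ is a recovery step. By Lemma \ref{L2},
\[
\E\big[|Y((j+1)h)|_P^2\,1_G\big]\le\chi v_j .
\]
The complement of $G$ is the disjoint union of the events $E_i$, $i\le j$, that an economy step begins at $ih$ and ends after $jh$. On $E_i$ we have $|Y(ih)|\le|x|$.

In version A, $E_i\in\F_{ih}\vee\sigma(V)$. By \eqref{cond} and \eqref{trigger}, $\E[|Y(jh)|^21_{E_i}]\le r^{-2}|x|^2\,\PP(E_i)$. Also $E_i\in\F_{jh}$, and on this event $u=0$ during $[jh,(j+1)h)$. Hence
\[
\E\big[|Y(t)|^21_{E_i}\big]\le K|x|^2\,\PP(E_i),\qquad jh\le t\le(j+1)h .
\]
The same bound holds in version B, because then $E_i\in\F_{ih}$ and the step has fixed length $\tau$.

Summing over $i$ gives $v_{j+1}\le\chi v_j+K|x|^2$, so $\sup_jv_j\le K|x|^2$. The same decomposition gives $\E|Y(t)|^2\le Kv_j+K|x|^2$ for $jh\le t\le(j+1)h$. This proves \eqref{stab}.

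{\bf Step 2: recovery phases.} Condition on the past at the start of a recovery phase, and let $y$ be the state at that time. By Lemma \ref{L2} and Markov's inequality, the phase has more than $i$ steps with probability at most $\min\{1,K\chi^i|y|^2/|x|^2\}$. So it ends almost surely, and its expected number of steps is at most
\begin{equation}\label{rec}
K\big(1+\log^+(|y|/|x|)\big).
\end{equation}

{\bf Step 3: proof of (i).} A coasting step starts with $|Y(t_k)|\le|x|$. By Lemma \ref{L1} with $\eta=-\kappa_\rho$, it ends with conditional probability at most $Kr^{2p}$. We choose $r$ so that this is at most $\frac12$. The expected number of coasting steps is then at most $2$.

Apart from the first one, each recovery phase directly follows a coasting step. If that step began at $t_k$, the phase starts from a state with $|y|\le|x|\sup_{t\ge t_k}|\Phi(t,t_k)|$. Since $\kappa_1\le\kappa_\rho<0$, estimate \eqref{Phi} bounds the expectation of \eqref{rec} given $\F_{t_k}$ by a constant. Hence $\E N(\infty)<\infty$.

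{\bf Step 4: proof of (ii).} During an economy phase that begins at time $s$, we have $Y(t)=\Phi(t,s)Y(s)$ and $|Y(s)|\le r|x|$. By \eqref{Phi} with $\eta=|\kappa_1|$, the phase ends with conditional probability at most $Kr^{2p}\le\frac12$ for small $r$. So almost surely some economy phase lasts forever.

Fix $\eta\in(0,|\kappa_1|/2)$. Since $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$, estimate \eqref{Phi} gives $\log|Y(t)|^2\le(\kappa_1+\eta)t+K(\omega)$. By Lemma \ref{L1} and the Borel--Cantelli lemma, almost surely
\[
\log\Tr\Psi_\rho(t,s)I\le\eta s+(\kappa_\rho+\eta)(t-s)
\]
for all large multiples $s$ of $h$ and all $t\ge s$. On $\{N(\infty)<\infty\}$ there is nothing to prove. Otherwise \eqref{trigger} gives, for large $k$,
\[
\log(r^{-2}|x|^2)\le(\kappa_\rho+\eta)(t_{k+1}-t_k)+(\kappa_1+2\eta)t_k+K(\omega).
\]
Hence $\liminf t_{k+1}/t_k\ge1+(|\kappa_1|-2\eta)/(\kappa_\rho+\eta)$. Letting $\eta\downarrow0$ and using $t_{N(t)}\le t$ proves (ii).

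{\bf Step 5: proof of (iii) and (iv).} Consider an SMPC step of length $\tau$, a multiple of $h$, started from $y$ at time $0$. By linearity of \eqref{err},
\[
Y(\tau)=X(\tau)+\sum_{i=1}^{\tau/h}\Phi(\tau,ih)\,\xi_i ,
\]
where $\xi_i$ is the value at $ih$ of the solution of \eqref{err} started from $0$ at $(i-1)h$, with the same $z$. The vector $\xi_i$ is independent of $\Phi(\tau,ih)$. By \eqref{errest} and Lemma \ref{L2}, $\E|\xi_i|^2\le K\eps|y|^2$.

Take $p\le\frac12$ from \eqref{Phi} with $\eta/2$ in place of $\eta$. Since $|\cdot|^{2p}$ is subadditive,
\[
\E|Y(\tau)|^{2p}\le K\big(e^{-cp\tau}+\tau\,\eps^pe^{p(\kappa_1+\eta/2)\tau}\big)|y|^{2p},
\]
with constants independent of $\rho$ and $\tau$. Let $\tau$ be the least multiple of $h$ with $\tau\ge\log(1/\eps)/(\kappa_1+\eta)$. Then $\eps\le Ke^{-(\kappa_1+\eta)\tau}$, so the right-hand side is at most $|y|^{2p}$ for small $\eps$.

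Thus $|Y(t_k)|^{2p}$ is a supermartingale during an economy phase, and the phase ends with conditional probability at most $r^{2p}<1$. Almost surely some economy phase lasts forever, so $N(t)/t\to1/\tau$. This proves (iii).

For (iv), the definition of $\kappa_0$ gives $\E|\Phi(t)|^2\le Ke^{(\kappa_0+\eta/2)t}$. By Minkowski's inequality,
\[
\E|Y(\tau)|^2\le K\big(e^{-c\tau}+\tau^2\eps\,e^{(\kappa_0+\eta/2)\tau}\big)|y|^2 .
\]
Choose $\tau$ as before with $\kappa_0$ in place of $\kappa_1$. For small $\eps$ the right-hand side is at most $|y|^2/2$, and iteration gives \eqref{stab}.
\end{proof}

\subsubsection{Lower bounds (Theorem \ref{T2})}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix a strategy with $\sup_t\E|Y(t)|^2<\infty$. We apply Proposition \ref{P} to the filtration and Brownian motions shifted by $t_k$, with initial state $Y(t_k)$ and control $u(t_k+s)1_{\{s<\zeta_k\}}$. Its integrability conditions hold after conditioning on $\{t_k\le T\}$, and $T$ is arbitrary.

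{\bf Step 1: pathwise consequences of stability.} By \eqref{Fform}, the drift of $|Y|^2$ is at least $\frac12|Z|^2-K|Y|^2$. Hence $\E\int_j^{j+1}|Z|^2dt$ is bounded in $j$. By \eqref{Fform} and Doob's inequality, so is $\E\sup_{[j,j+1]}|Y|^2$. Therefore
\[
\xi=\sup_{t\ge0}\,(1+t)^{-2}|Y(t)|^2
\]
is integrable. The $\sigma$-fields $\G_k=\F_{t_k}\vee\sigma(V)$ increase, so $\xi^*=\xi+\sup_k\E[\xi\,|\,\G_k]$ is almost surely finite. For every finite $\G_k$-measurable time $s$,
\begin{equation}\label{env}
|Y(s)|^2\le(1+s)^2\xi^*,\qquad\E\big[|Y(s)|^2\,\big|\,\G_k\big]\le(1+s)^2\xi^* .
\end{equation}
Note that $t_{k+1}$ is $\G_k$-measurable.

{\bf Step 2: if $\kappa_\rho>0$, then $t_k<\infty$ and $Y(t_k)\ne0$ almost surely for all $k$.} Suppose this holds for some $k$. Apply \eqref{key} with $w=0$, a small $\vartheta>0$ and $\zeta=\zeta_k\wedge j$. By \eqref{env},
\[
\E\Big[1_{\{\zeta_k=\infty\}}\Big(\frac{\eps\,e^{\vartheta j}|Y(t_k)|^2}{(1+t_k+j)^2\xi^*}\Big)^p\Big]\le K .
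\]
Letting $j\to\infty$, Fatou's lemma gives $\zeta_k<\infty$ almost surely. Then \eqref{key} with $\zeta=\zeta_k$ and small positive $w$ and $\vartheta$ gives $Y(t_{k+1})\ne0$ almost surely.

{\bf Step 3: proof of (i).} Fix $0<w<w_*:=\kappa_\rho/(\kappa_\rho-\kappa_1)$. Then $w\kappa_1+(1-w)\kappa_\rho>0$, so Proposition \ref{P} applies with some $\vartheta>0$. By Markov's inequality and the Borel--Cantelli lemma, the ratio in \eqref{key} for the $k$th interval is at most $k^{2/p}$ for all large $k$, almost surely.

Put $y_k=-\log|Y(t_k)|^2$. Taking logarithms and using \eqref{env}, we get for all $k\ge0$
\begin{equation}\label{recur}
w\,y_{k+1}+\vartheta\zeta_k\le y_k+a_k,\qquad -y_{k+1}\le a_k,\qquad y_0\le a_k,
\end{equation}
where $a_k=K(\omega)\big(1+\log(1+k)+\log(1+t_{k+1})\big)$ is nondecreasing. For $j\le k$, the first inequality gives
\[
y_{j+1}+\frac{a_k}{1-w}\le\frac1w\Big(y_j+\frac{a_k}{1-w}\Big),
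\]
and hence $y_j\le Ka_kw^{-j}$. By \eqref{recur} again, $\vartheta\zeta_j\le y_j+2a_k$. Summing over $j\le k$ yields $t_{k+1}\le Ka_kw^{-k}$.

Since $\log a_k=o(k)+o(\log t_{k+1})$, it follows that $\limsup k^{-1}\log t_k\le\log(1/w)$. Now $t<t_{N(t)+1}$ and $N(t)\to\infty$, so $\liminf N(t)/\log t\ge1/\log(1/w)$. Let $w\uparrow w_*$ along a sequence. As $1/w_*=1+|\kappa_1|/\kappa_\rho$, this proves (i).

{\bf Step 4: proof of (ii).} Here $\kappa_\rho\ge\kappa_1>0$, so Step 2 applies. Iterating \eqref{key} with $w=1$ gives
\[
\E\Big(\frac{\eps^ke^{\vartheta t_k}|x|^2}{|Y(t_k)|^2}\Big)^p\le K^k ,
\]
where $K\ge1$ and $p$ do not depend on $\rho$. By the Borel--Cantelli lemma, the ratio is at most $(2K)^{k/p}$ for all large $k$. With \eqref{env},
\[
\vartheta t_k\le k\log\big((2K)^{1/p}/\eps\big)+2\log(1+t_k)+K(\omega).
\]
Together with $t<t_{N(t)+1}$, this implies \eqref{lin}.

{\bf Step 5: proof of (iii).} Consider a measurement interval with deterministic endpoints, and shift time so that it begins at $0$. Let $X$, $z$ and $e$ be as in \eqref{err}. By \eqref{rule}, $\E[e\,|\,\V]$ solves a homogeneous linear equation with zero initial value, so it vanishes. Since $X$ and $z$ are $\V$-measurable, $\E|Y|^2=\E|X|^2+\E|e|^2$, and $\Sigma=\E ee^\top$ satisfies
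\[
\dot\Sigma=A\Sigma+\Sigma A^\top+C\Sigma C^\top+\eps\,\E zz^\top .
\]
Lemma \ref{L1} for the deterministic flow $\Psi_0$, with $\eta=\kappa_0-\vartheta$, now gives
\[
\E|Y(t)|^2\ge\E|X(t)|^2+c\,\eps\int_0^te^{\vartheta(t-s)}\,\E|z(s)|^2ds .
\]
Choose $\mu\in(\vartheta,\beta)$ and $M$ with $MD=B$ such that $F=A-MC$ satisfies $|e^{-Fs}|^2\le Ke^{-\mu s}$. From
\[
Y(0)=e^{-Ft}X(t)-\int_0^te^{-Fs}(Mz\,ds+\rho z\,dV),
\]
the Cauchy--Schwarz inequality and the It\^o isometry give
\[
\E|Y(0)|^2\le Ke^{-\vartheta t}\,\E|X(t)|^2+K\int_0^te^{-\vartheta s}\,\E|z(s)|^2ds .
\]
Thus $\E|Y(t)|^2\ge(\eps/K)e^{\vartheta t}\,\E|Y(0)|^2$ throughout the interval, with $K>1$ independent of $\rho$. Iterating over the intervals gives, in the original time,
\[
\E|Y(t)|^2\ge(\eps/K)^{N(t)+1}e^{\vartheta t}|x|^2 .
\]
The left-hand side is bounded, so \eqref{lin} follows.
\end{proof}

\subsubsection{Nonlinear systems (Theorem \ref{T3})}

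\begin{proof}[Proof of Theorem \ref{T3}]
After the reduction to $\alpha=0$, the nonlinear remainders depend on time. They still vanish at the origin and have Lipschitz constant $L\le1$. Consider an SMPC step, or a period with $u=0$, of fixed length and started from $y$. By Gr\"onwall's inequality, the nonlinear and linear solutions differ by at most $KL|y|$ in $L^2$. So for small $L$ the contraction in Lemma \ref{L2} persists, with a larger $\chi<1$.

When $u=0$, there is $\gamma>0$ such that $\E[|Y(s+t)|^2\,|\,\F_s]\le e^{\gamma t}|Y(s)|^2$. We use version A with \eqref{trigger} replaced by
\[
e^{\gamma(t-t_k)}|Y(t_k)|^2>r^{-2}|x|^2 .
\]
Steps 1 and 2 of the proof of Theorem \ref{T1} apply, with this conditional bound in place of \eqref{cond}. They give \eqref{stab} and show that recovery phases end.

Since $\kappa_1<0$, estimate \eqref{Phi} provides $p\le\frac12$ and $T$ with $\E|\Phi(T)|^{2p}\le\frac14$. For $u=0$ and small $L$,
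\[
\E\big[|Y(s+T)|^{2p}\,\big|\,\F_s\big]\le\big(\tfrac14+KL^{2p}\big)|Y(s)|^{2p}\le\tfrac12|Y(s)|^{2p}.
\]
Also $\E[\sup_{t\le T}|Y(s+t)|^{2p}\,|\,\F_s]\le K|Y(s)|^{2p}$. Choose $c>0$ with $e^{pcT}<2$. Summing over intervals of length $T$ gives
\[
\E\Big[\sup_{t\ge0}\big(e^{ct}|Y(s+t)|^2\big)^p\,\Big|\,\F_s\Big]\le K|Y(s)|^{2p}.
\]
As in Step 4 of that proof, for small $r$ some economy phase almost surely lasts forever, and $|Y(t)|^2\le K(\omega)e^{-ct}$. On $\{N(\infty)=\infty\}$, the new trigger then gives $\liminf t_{k+1}/t_k\ge1+c/\gamma$. Hence $\limsup N(t)/\log t\le1/\log(1+c/\gamma)$.
\end{proof}

\subsection{Proofs of the preliminaries}

\subsubsection{Proof of Lemma \ref{L1}}

The invariant-measure argument below adapts those of Khasminskii \cite{Kh} and of Furstenberg and Kifer \cite{FK} to the cone of positive semidefinite matrices.

\begin{proof}[Proof of Lemma \ref{L1}]
{\bf Step 1.} We show that, for each choice of sign, there is $T>0$ with
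\begin{equation}\label{unif}
\pm\,\E f_S(T)\le\eta T/4\qquad\text{for all }S\in\Delta .
\end{equation}
For the plus sign, this follows from $S\le I$ and \eqref{kappa}.

Suppose that Assumption \ref{A2} holds and that \eqref{unif} fails for the minus sign. Then for each integer $T$ there is $S_T$ with $\E f_{S_T}(T)<-\eta T/4$. The process $\hat S$ in \eqref{logtr} is a Feller process on the compact set $\Delta$. Average its laws over $[0,T]$, starting from $S_T$, and take a weak limit point. This gives an invariant probability measure $\pi$ with $\int q\,d\pi\le\kappa_\rho-\eta/4$. By ergodic decomposition we may take $\pi$ ergodic.

By Birkhoff's theorem and the strong law for the martingale in \eqref{logtr}, there is a set $\Delta_0$ with $\pi(\Delta_0)=1$ such that
\begin{equation}\label{slow}
\lim_{t\to\infty}t^{-1}\log\Tr\Psi_\rho(t,0)S\le\kappa_\rho-\eta/4\quad\text{a.s., for each }S\in\Delta_0 .
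\end{equation}
Let $\bar S=\int S\,d\pi$ and $v\in\ker\bar S$. Then $Sv=0$ for $\pi$-almost every $S$. By invariance, for each $t$ we have $\langle(\Psi_\rho(t,0)S)v,v\rangle=0$ almost everywhere for $\pi\otimes\PP$. Integrating and using \eqref{cond} gives $\E\langle\Phi(t)\bar S\Phi(t)^\top v,v\rangle=0$.

So for $y$ in the range of $\bar S$, the continuous process $\langle v,\Phi(t)y\rangle$ vanishes identically. Its drift and diffusion coefficients vanish too, and at $t=0$ this says $\langle v,Ay\rangle=\langle v,Cy\rangle=0$. The range of $\bar S$ is therefore invariant under $A$ and $C$. By Assumption \ref{A2}, $\bar S$ is positive definite.

Consequently the matrices in $\Delta_0$ have no common nonzero null vector, and finitely many of them have a positive definite sum. Then \eqref{slow} gives $\limsup t^{-1}\log\Tr\Psi_\rho(t,0)I\le\kappa_\rho-\eta/4$ almost surely. This contradicts the almost sure limit in Subsection 3.1 and proves \eqref{unif}.

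{\bf Step 2.} By \eqref{logtr}, $\sup_{t\le T}|f_S(t)|$ has all exponential moments, uniformly in $S$. So for small $p$,
\[
\E e^{\pm pf_S(T)}\le1+p\eta T/4+Kp^2\le e^{p\eta T/2}.
\]
The Markov property gives $\E\sup_{jT\le t\le(j+1)T}e^{\pm pf_S(t)}\le Ke^{p\eta jT/2}$. Multiply by $e^{-p\eta jT}$ and sum over $j$.
\end{proof}

\subsubsection{Proof of Proposition \ref{P}}

We use the following small-ball estimate. Let $g\sim N(0,\Gamma)$ in $\R^n$ with $\Gamma\ne0$, let $T$ be an invertible matrix, and let $y\in\R^n$ and $H>0$. Then
\begin{equation}\label{ball}
\PP\big(|T(g-y)|^2\le H^{-1}\Tr(T\Gamma T^\top)\big)\le\sqrt{n/H}.
\end{equation}
To see this, project $Tg$ on a top eigenvector of $T\Gamma T^\top$. The projection has variance at least $\Tr(T\Gamma T^\top)/n$, and the bound on its density gives \eqref{ball}.

\begin{proof}[Proof of Proposition \ref{P}]
{\bf Step 1: reductions.} It suffices to bound the unconditional expectation when $|x|=1$. Indeed, let $G\in\F_0$ be an event of positive probability on which $|x|$ is bounded below. We can apply that case under $\PP(\cdot\,|\,G)$ to $(x,u)/|x|$.

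Choose $\mu$ with $\vartheta<\mu<\min\{\beta,w\kappa_1+(1-w)\kappa_\rho\}$. Choose $M$ with $MD=B$ such that $F=A-MC$ satisfies $|e^{-Ft}|^2\le Ke^{-\mu t}$. Put
\[
\eta=(\mu-\vartheta)/30,\qquad U=|Y(\zeta)|^{2w}\,\fm^{1-w}.
\]
We shall find $c$ and $K$ such that, for all integers $\ell\ge1$ and all $H\ge e^{\eta\ell}$,
\begin{equation}\label{claim}
\PP\big(\zeta\le\ell,\ U<\eps H^{-30}e^{\mu\zeta}\big)\le KH^{-c}.
\end{equation}
This implies the proposition. For $\lambda\ge1$ take $H=\lambda^{1/30}e^{\eta\ell}$. On $\{\ell-1\le\zeta\le\ell\}$ we have $H^{-30}e^{\mu\zeta}\ge\lambda^{-1}e^{-\mu}e^{\vartheta\zeta}$. Summing \eqref{claim} over $\ell$ gives
\[
\PP\big(\zeta<\infty,\ \eps e^{\vartheta\zeta}/U>e^\mu\lambda\big)\le K\lambda^{-c/30},
\]
and \eqref{key} follows for $p<c/30$.

In proving \eqref{claim} we may assume that $H$ exceeds any fixed constant. We may also replace $\zeta$ by $\zeta\wedge\ell$, because $\{\zeta\le\ell\}\in\V$. Note that $\ell\le\eta^{-1}\log H$.

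{\bf Step 2: locating the noise.} Put
\[
\delta=H^{-12},\qquad s_j=j\delta,\qquad d_j=\delta^2e^{\mu s_j}.
\]
For $0\le j\le\ell/\delta$, let $X_j$ be the plant model with control $u$, started from $Y(s_j)$ at time $s_j$. These processes serve only in the proof. Put $z_j=CX_j+Du$ and $e_j=Y-X_j$, and define
\[
\theta_j=s_{j+1}\wedge\inf\Big\{t\ge s_j:\int_{s_j}^t|z_j|^2ds=d_j\Big\},\qquad
\Gamma_j=\int_{s_j}^{\theta_j}z_jz_j^\top ds .
\]
Let $J$ be the first $j$ with $\Tr\Gamma_j=d_j$ and $\theta_j\le\zeta$, and let $J=\infty$ if there is none. Put $\theta=\theta_J$ if $J<\infty$, and $\theta=\zeta$ otherwise. Then $\theta\le\zeta$ is an $\{\F_t\}$-stopping time and $J$ is $\F_\theta$-measurable. The objects $X_j$, $z_j$, $\theta_j$, $\Gamma_j$ and the event $\{J=j\}$ are measurable with respect to
\[
\cA_j=\F_{s_j}\vee\sigma(V).
\]

{\bf Step 3: the case $J=\infty$.} On $[s_j,\theta_j]$ we have $Z=z_j+Ce_j$. So \eqref{errest} gives $\E\int_{s_j}^{\theta_j}|Z|^2ds\le Kd_j$. The intervals $[s_j,\theta_j]$ cover $[0,\theta]$, and therefore
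\[
\E\int_0^\theta e^{-\mu s}|Z|^2ds\le K\ell\delta .
\]
By \eqref{Fform}, $e^{-F\theta}Y(\theta)-x=\int_0^\theta e^{-Fs}(MZ\,ds+Z\,dW)$. This vector has second moment at most $K\ell^2\delta$. Outside an event of probability $K\ell^2\delta$, we thus have $|e^{-F\theta}Y(\theta)|\ge\frac12$. For large $H$ this implies $|Y(\theta)|^2\ge H^{-1}e^{\mu\theta}$.

By the conditional Markov inequality, $\fm\ge H^{-1}|Y(\zeta)|^2$ outside an event of probability $H^{-1}$. Apart from these two events, $U\ge H^{-2}e^{\mu\zeta}$ on $\{J=\infty\}$.

{\bf Step 4: the injected error is nearly Gaussian.} By \eqref{err},
\begin{equation}\label{split}
Y(\theta_j)=X_j(\theta_j)+\sqrt\eps\,g_j+R_j,
\end{equation}
where
\[
g_j=\int_{s_j}^{\theta_j}z_j\,dV^\perp,\qquad R_j=\int_{s_j}^{\theta_j}(Ae_j\,ds+Ce_j\,dW).
\]
The Burkholder--Davis--Gundy inequality and \eqref{errest} give $\E|R_j|^8\le K(\delta\eps d_j)^4$. So $|R_j|^2>\delta^{1/2}\eps d_j$ has probability at most $K\delta^2$. Outside an event of probability $K\ell\delta$,
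\begin{equation}\label{Rj}
|R_j|^2\le H^{-6}\eps\,d_j\qquad\text{for all }j .
\end{equation}
Let $\cB_j$ be generated by $\cA_j$ and the increments of $V^\perp$ after $\theta_j$. The increments of $V^\perp$ after $s_j$ are independent of $\cA_j$, while $z_j$ and $\theta_j$ are $\cA_j$-measurable. Hence the conditional law of $g_j$ given $\cB_j$ is $N(0,\Gamma_j)$.

{\bf Step 5: transport to time $\zeta$.} We work on $\{J=j\}$. By linearity,
\[
Y(\zeta)=T_1Y(\theta)+Y^0,\qquad T_1=\Phi(\zeta,\theta),
\]
where $Y^0$ is the value at $\zeta$ of the solution of \eqref{sys} started from $0$ at time $\theta$ with control $u$. Since $u$ and $\zeta$ are $\V$-measurable, $T_1$ and $Y^0$ are $\cB_j$-measurable. This is where we use that no measurement occurs before $\zeta$. With $y_1=-T_1^{-1}Y^0$,
\begin{equation}\label{rep1}
|Y(\zeta)|^2=|T_1(Y(\theta)-y_1)|^2 .
\end{equation}

Next let $\fm'=\E[|Y(\zeta)|^2\,|\,\F_\theta\vee\V]$. The increments of $V^\perp$ after $\theta$ are independent of $\F_\theta\vee\V$. So on $\{J=j\}$ we have $\fm'=\varphi(Y(\theta))$, where $\varphi(y)=\E[|T_1y+Y^0|^2\,|\,\cA_j]$. This is a nonnegative quadratic polynomial with leading part $|T_\rho y|^2$, where $T_\rho=\E[T_1^\top T_1\,|\,\cA_j]^{1/2}$ is invertible. Its minimizer $y_\rho$ is $\cA_j$-measurable, and
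\begin{equation}\label{rep2}
\fm'\ge|T_\rho(Y(\theta)-y_\rho)|^2 .
\end{equation}

For both indices $i\in\{1,\rho\}$ and every symmetric $S$,
\begin{equation}\label{trT}
\Tr(T_iST_i^\top)=\Tr\Psi_i(\zeta,\theta)S .
\end{equation}
For $i=1$ this is the definition of $\Psi_1$. For $i=\rho$ it follows from \eqref{cond} by approximating the $\cA_j$-measurable times $s_j\le\theta\le\zeta$ with discrete ones. The passage to the limit is valid because the flows are continuous and $\sup_{s\le t\le\ell}|\Phi(t,s)|^2$ is integrable.

{\bf Step 6: the case $J<\infty$.} Fix $i\in\{1,\rho\}$. Apply Lemma \ref{L1} to $\Psi_i$ started at $\theta$, with the $\F_\theta$-measurable matrices $\Gamma_J/d_J$ and $I/n$. Since $e^{\eta(\zeta-\theta)}\le H$, Markov's inequality and \eqref{trT} give, outside an event of probability $KH^{-c}$,
\begin{equation}\label{two}
\Tr(T_i\Gamma_JT_i^\top)\ge H^{-2}d_J\,e^{\kappa_i(\zeta-\theta)},\qquad
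|T_i|^2\le nH^2e^{\kappa_i(\zeta-\theta)} .
\end{equation}
By \eqref{split}, on $\{J=j\}$,
\[
T_i(Y(\theta)-y_i)=\sqrt\eps\,T_i(g_j-y_i')+T_iR_j,\qquad y_i'=\eps^{-1/2}\big(y_i-X_j(\theta_j)\big).
\]
Here $T_i$, $y_i'$ and $\{J=j\}$ are $\cB_j$-measurable. Apply \eqref{ball} conditionally on $\cB_j$, and sum over the disjoint events $\{J=j\}$. Outside an event of probability $\sqrt{n/H}$, we get
\[
|T_i(g_J-y_i')|^2>H^{-1}\Tr(T_i\Gamma_JT_i^\top).
\]
Combining this with \eqref{Rj} and \eqref{two} gives
\[
|T_i(Y(\theta)-y_i)|\ge\big(\eps\,d_J\,e^{\kappa_i(\zeta-\theta)}\big)^{1/2}\big(H^{-3/2}-\sqrt n\,H^{-2}\big).
\]
For large $H$ the last factor is at least $H^{-2}$, and $d_J=H^{-24}e^{\mu s_J}\ge H^{-25}e^{\mu\theta}$. So \eqref{rep1} and \eqref{rep2} yield
\[
|Y(\zeta)|^2\ge\eps H^{-29}e^{\mu\theta+\kappa_1(\zeta-\theta)},\qquad
\fm'\ge\eps H^{-29}e^{\mu\theta+\kappa_\rho(\zeta-\theta)} .
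\]
Since $\fm=\E[\fm'\,|\,\V]$, we have $\fm\ge\fm'/H$ outside an event of probability $H^{-1}$. As $w\kappa_1+(1-w)\kappa_\rho\ge\mu$, we conclude that $U\ge\eps H^{-30}e^{\mu\zeta}$ on $\{J<\infty\}$, apart from the excluded events.

The events excluded in Steps 3--6 have total probability at most $K(\ell^2H^{-12}+H^{-1/2}+H^{-c})$. Since $\ell\le\eta^{-1}\log H$, this proves \eqref{claim}. When $w=1$, only the index $i=1$ is needed, and then none of the constants depends on $\rho$.
\end{proof}

\end{document}
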